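# An Asymptotically Optimal Lift of the Student-*t* for the Quotient Bayesian Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely an exponential-family lift can reproduce the Fisher geometry of the Student-$t$ near its Gaussian limit, when location, scale and the degrees of freedom $\nu$ are all learned. We measure a lift by its distortion, the largest ratio of its quotient metric to the Fisher metric of the marginal. In fixed dimension $d$, we prove that every minimal, regular lift has distortion at least $2\nu/(d+2)-O(1)$. The Normal–Gamma and Normal–Wishart lifts have distortion at least of order $\nu^2$. We then construct a lift with a closed-form log-partition function whose distortion, at explicit representatives, is $2\nu/(d+2)+O(\sqrt\nu)$. This gives the optimal local rate of unit-step natural gradients on a Student-$t$ target, and of population EM, including the leading constant. At other representatives, the same lift matches the Fisher metric up to a scalar and a condition number that stays bounded for $\nu\ge1$.

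## 1 Introduction

The Bayesian Learning Rule [Khan and Rue, 2023] relies on the simple form that natural gradients take in an exponential family. Lukashchuk et al. [2025] extend it by *lifting*: they write the family of interest as the marginal of a minimal exponential family, step there, and project back. The main example for their Quotient Bayesian Learning Rule (QBLR) is the Student-$t$, lifted to the Normal–Wishart family.

Their Theorem 2 asserts that the resulting quotient metric equals the Fisher metric of the marginal. This equality fails for the Student-$t$, because the two metrics differ by the missing information familiar from EM [Dempster et al., 1977; Louis, 1982]. A family has many lifts, however, and the discrepancy depends on which one is used. We ask how small it can be made.

Choosing latent variables to reduce missing information is the programme of Meng and van Dyk [1997], who optimized over a one-parameter class of gamma augmentations of the Student-$t$. Its parameter-expanded form [Liu et al., 1998] is the Normal–Gamma lift. Gamma augmentations remain slow for $\nu$, and the remedies we know leave the exponential-family setting. They maximize the observed likelihood in $\nu$ [Liu and Rubin, 1995], replace the EM update [Hasannasab et al., 2019], or use an ancillary latent variable [Hosszejni, 2021].

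We solve the problem to leading order as $\nu\to\infty$, over all minimal, regular lifts. Distortion of order $\nu$ is unavoidable, while the classical lifts pay at least order $\nu^2$. Our main contribution is a new lift that closes this gap and attains the constant of the lower bound. It hides the gamma mixing variable behind Wishart noise. Hiding a variable normally destroys the exponential-family form, and a positivity lemma shows that here the form can be restored.

Section 2 defines distortion and Section 3 states the bounds. Section 4 presents the lift, and Section 5 derives convergence rates. The proofs of the bounds are in the appendices.

## 2 Background and problem setup

### 2.1 The Student-*t* family

Let $\Xi$ consist of the triples $\xi=(\mu,\Sigma,\nu)$ with $\mu\in\mathbb R^d$, $\Sigma\succ0$ and $\nu>0$. We write
$$
k=\frac d2,\qquad s=\frac\nu2,\qquad a=s+k,\qquad
q_\xi(z)\propto\Big(s+\tfrac12(z-\mu)^\top\Sigma^{-1}(z-\mu)\Big)^{-a}.
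$$
The Fisher metric of this family is $\mathcal I$. We identify metrics with their quadratic forms. With $\psi$ the digamma function, the information about $a$ that remains when $\mu$ and $\Sigma$ are unknown is
$$
J=\psi'(s)-\psi'(a)-\frac{k(a+1)}{sa^2}=\frac{k(k+1)}{2s^4}+O(s^{-5}); \tag{1}
$$
see Appendix A.1. Throughout, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$, and the estimates containing them are for $\nu\ge1$.

### 2.2 Lifts and their distortion

**Definition 1 (Lift).** A *lift* is a finite-dimensional, minimal, regular exponential family
$$
q_\lambda(z,z_V)=h(z,z_V)\exp\big(\lambda^\top T(z,z_V)-A(\lambda)\big),\qquad\lambda\in\Lambda,
$$
whose $z$-marginal is $q_{\pi(\lambda)}$ for a smooth surjective submersion $\pi:\Lambda\to\Xi$. The latent space is arbitrary. Points of $\pi^{-1}(\xi)$ are called *representatives* of $\xi$.

There are two classical examples.

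- **Normal–Gamma:** $\tau$ is gamma with shape $s$ and a free rate, and $z\mid\tau\sim\mathcal N(\mu,(\tau\Omega)^{-1})$.
- **Normal–Wishart:** $S\sim\mathcal W_d(\nu+d-1,\Psi)$ and $z\mid S\sim\mathcal N(\mu,(\kappa S)^{-1})$.

Let $F_\lambda=\nabla^2A(\lambda)$. The *quotient metric at $\lambda$* is the squared length of the horizontal lift,
$$
G_\lambda(\dot\xi)=\min\{F_\lambda(v):D\pi(\lambda)v=\dot\xi\},\qquad
G_\lambda^{-1}=D\pi\,F_\lambda^{-1}D\pi^\top. \tag{2}
$$
It may depend on the representative.

**Definition 2 (Distortion).** Let $K_+(\lambda)$ and $K_-(\lambda)$ be the maximum and minimum of $G_\lambda(\dot\xi)/\mathcal I(\dot\xi)$ over $\dot\xi\neq0$. We call $K_+$ the *distortion* and $K_+/K_-$ the *condition number*.

For $\Phi(z,\lambda)=e^{A(\lambda)}q_{\pi(\lambda)}(z)$, put
$$
V_v(z)=\frac{d^2}{dt^2}\log\Phi(z,\lambda+tv)\Big|_{t=0}.
$$
For almost every $z$ we have $\Phi(z,\lambda+tv)/\Phi(z,\lambda)=\mathbb E_\lambda[e^{tv^\top T}\mid z]$. Conditional Cauchy–Schwarz and continuity in $z$ therefore make $\log\Phi$ convex in $\lambda$ for every $z$. The information identity for $q_\xi$ gives the missing-information formula
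$$
F_\lambda(v)=\mathcal I(D\pi\,v)+W(v),\qquad W(v)=\mathbb E\,V_v(z),\qquad V_v\ge0. \tag{3}
$$
Thus $K_-\ge1$. Theorem 2 of Lukashchuk et al. would give $K_+=1$; the term $W$ is lost in their equation (50).

## 3 Optimal quotient geometry

The first result holds regardless of the latent space and the number of natural parameters. It is proved in Appendix A.2.

**Theorem 1 (Lower bound for every lift).** *For every $d\ge1$, every lift and every representative $\lambda$ of any $(\mu,\Sigma,\nu)$,*
$$
K_+(\lambda)\ \ge\ 1+\frac{\psi'(s)-\psi'(a)}{aJ}.
$$
*The right side is $2\nu/(d+2)+O(1)$. For $d=2$ it equals $2+\nu/2$.*

The classical lifts are far from this bound (Appendix A.3).

**Proposition 2 (Classical lifts).** *Let $m=1$ for the Normal–Gamma lift and $m=d$ for the Normal–Wishart lift. At every representative,*
$$
K_+\ge1+\frac{m(m+1)}{4a^2J}=\frac{m(m+1)}{2d(d+2)}\,\nu^2+O(\nu),
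\qquad K_-\le\frac{(\nu+m-1)(a+1)}{\nu a}.
$$

Our main theorem shows that the linear bound is the correct one.

**Theorem 3 (The masked lift).** *For every $d\ge1$ there is a lift with $\dim\Xi+2$ natural parameters and a smooth family of representatives $\lambda(\xi,\zeta)\in\pi^{-1}(\xi)$, $\zeta>0$, such that the following hold at $\lambda(\xi,\zeta)$ whenever $\nu,\zeta\ge1$:*

1. *$K_+\le\dfrac{2\nu}{d+2}+C\Big(\zeta+\dfrac\nu\zeta\Big)$.*
2. *$G\le C\zeta\,\mathcal I$ on directions that keep $\nu$ fixed.*
3. *If $\zeta=\nu$, then $c\nu\,\mathcal I\le G\le C\nu\,\mathcal I$ on all directions.*

The proof occupies Appendices B and C. Taking $\zeta=\sqrt\nu$ in part 1 and comparing with Theorem 1 gives
$$
\frac{2\nu}{d+2}-C\ \le\ \inf_{\text{lifts}}\ \inf_{\lambda\in\pi^{-1}(\xi)}K_+(\lambda)\ \le\ \frac{2\nu}{d+2}+C\sqrt\nu. \tag{4}
$$

## 4 Student-*t* via the masked representation

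### 4.1 The construction

For large $\nu$, the gamma mixing variable carries information of order $1$ about $\log\nu$, whereas $z$ carries only order $\nu^{-2}$. A good lift must therefore conceal it.

We use homogeneous coordinates $x=(1,z^\top)^\top$, as in Kent and Tyler [1991]. The Normal–Gamma lift records the matrix $\tau xx^\top$. Ours records only its sum $S$ with an independent Wishart matrix. A latent count $j$ sets the degrees of freedom of that noise, and a further latent variable supplies a sufficient statistic for $a$.

Fix
$$
r=k+1,\qquad n_0=16r^2+r,\qquad g(a)=r^2\Big(\frac2a+\frac9{a^2}\Big).
$$
The natural parameter is $\lambda=(M,a,\eta)$, where $M$ is symmetric of size $d+1$ and $\eta\in\mathbb R$. For $M\succ0$, define $\gamma,\mu,P$ by completing the square,
$$
x^\top Mx=\gamma+(z-\mu)^\top P(z-\mu),
$$
and set
$$
\Delta=a+\gamma-r,\qquad \zeta=\frac{e^\eta}{\det M},\qquad
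\Theta(\zeta,a)=e^\zeta+g(a)\frac{e^\zeta-1}{\zeta}.
$$

**Proposition 4 (Existence).** *There is a lift with natural parameter space $\Lambda=\{M\succ0,\ a>k,\ \Delta>0\}$ and*
$$
\Phi(z,\lambda)=\Theta(\zeta,a)\,(\det M)^{-n_0}\Big(1+\frac{x^\top Mx-r}{a}\Big)^{-a}. \tag{5}
$$
*Its marginal has location $\mu$, degrees of freedom $\nu=2a-d$ and scale $\Sigma=\Delta P^{-1}/\nu$. Up to a constant,*
$$
A(\lambda)=\log\Theta-n_0\log\det M-\tfrac12\log\det P+a\log a-s\log\Delta+\log\frac{\Gamma(s)}{\Gamma(a)}. \tag{6}
$$

The substance of the proposition is that (5) is the Laplace transform of a *nonnegative* measure, jointly in all its parameters. Appendix B gives that measure explicitly.

The representatives in Theorem 3 are
$$
x^\top Mx=1+\tfrac12(z-\mu)^\top\Sigma^{-1}(z-\mu),\qquad a=\frac{\nu+d}2,\qquad\eta=\log(\zeta\det M). \tag{7}
$$

### 4.2 Comparing the lifts

| Lift | Fibre dimension | Distortion, to leading order | Condition number |
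|---|---|---|---|
| Normal–Gamma | 1 | at least $\nu^2/(d(d+2))$ | $\Omega(\nu^2)$ |
| Normal–Wishart | 1 | at least $(d+1)\nu^2/(2(d+2))$ | $\Omega(\nu^2)$ |
| Masked, $\zeta=\sqrt\nu$ | 2 | $2\nu/(d+2)$, optimal | $O(\nu)$ |
| Masked, $\zeta=\nu$ | 2 | of order $\nu$ | $O(1)$ |

**Table 1:** The lifts in fixed dimension as $\nu\to\infty$.

## 5 Consequences for the learning rule

We consider objectives $f(\xi)$ that depend only on the marginal. The natural gradient of $f\circ\pi$ is then automatically horizontal. Algorithm 1 resets the representative before each step, like the reduction step of parameter-expanded EM. For the masked lift, (6) supplies $F_\lambda$ without sampling any latent variable.

**Algorithm 1** One quotient step with a prescribed representative

**Input:** current $\xi$, a smooth choice $\lambda(\xi)\in\pi^{-1}(\xi)$, step size $\beta$

1. $\lambda\leftarrow\lambda(\xi)$
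2. $\lambda\leftarrow\lambda-\beta F_\lambda^{-1}D\pi(\lambda)^\top\nabla f(\xi)$
3. **return** $\pi(\lambda)$

The *local rate* is the spectral radius of the Jacobian of this map at the optimum.

**Corollary 5 (Local rates).** *Let $f(\xi)=\mathrm{KL}(q_\xi\,\|\,q_{\xi^*})$, where $\xi^*$ has $\nu\ge1$ degrees of freedom.*

1. *With $\beta=1$, every lift has local rate at least $1-\frac{d+2}{2\nu}-O(\nu^{-2})$. The masked lift with $\zeta=\sqrt\nu$ has rate $1-\frac{d+2}{2\nu}+O(\nu^{-3/2})$.*
2. *For every constant step size, both classical lifts have local rate at least $1-C\nu^{-2}$.*
3. *The masked lift with $\zeta=\nu$ and a suitable $\beta$ of order $\nu$ has local rate at most $1-c$.*

*Part 1 also holds for population EM with data law $q_{\xi^*}$ and the same resetting.*

*Proof.* At $\xi^*$ we have $\nabla f=0$ and $\nabla^2f=\mathcal I$. By (2), the Jacobian is $\mathrm{Id}-\beta G^{-1}\mathcal I$. Its extreme eigenvalues are $1-\beta/K_\pm$.

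For $\beta=1$ the rate is $1-1/K_+$, so Theorems 1 and 3 give part 1. For any $\beta$ the rate is at least $(K_+-K_-)/(K_++K_-)$, so Proposition 2 gives part 2. For $\beta=K_-$ it is $1-K_-/K_+$, so Theorem 3 gives part 3.

The population EM step is
$$
\nabla A(\lambda^+)=\nabla A(\lambda)-\nabla_\lambda\mathrm{KL}(q_{\xi^*}\,\|\,q_{\pi(\lambda)});
$$
see Kunstner et al. [2020]. This divergence also has gradient zero and Hessian $\mathcal I$ in $\xi$ at $\xi^*$. The Jacobian is therefore the one above with $\beta=1$. ∎

## 6 Discussion

**Closest earlier work.** At the representatives (7), the last factor of (5) corresponds to the splitting of the likelihood equation for $\nu$ in Hasannasab et al. [2019, Section 4]. They observe that its data-dependent part is completely monotone in $\nu$ at fixed location and scale, and they use the splitting for updates that they describe as outside EM. A lift needs positivity jointly with location and scale, which is what Proposition 4 provides.

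**Other geometries.** Cheng [2026] compares quotient and induced Fisher metrics for group actions. The conditional exponential families of Lin et al. [2019] and the Fenchel–Young rule of Sklaviadis et al. [2026] treat heavy tails without a lift in the sense of Definition 1. Theorem 1 does not constrain those methods.

**Scope.** Theorem 1 limits unit steps and EM, but not rescaled steps, as Corollary 5(3) shows. The upper bounds hold at the representatives (7), rather than on whole fibres. The constants are not optimized in $d$, and we make no claim about performance at moderate $\nu$. The size of the second-order term in (4) remains open.

## 7 Conclusions

No lift of the Student-$t$ family reproduces its Fisher metric. In fixed dimension, the smallest possible distortion is asymptotic to $2\nu/(d+2)$. The classical scale mixtures miss this value by a factor of at least order $\nu$, and one explicit lift attains it by masking the mixing variable.

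## A Lower bounds

### A.1 Scores of the Student-*t*

After an affine change of $z$, we may take $\mu=0$ and $\Sigma=\mathrm{Id}/2$. Then $q_\xi\propto Q^{-a}$ with $Q=s+|z|^2$. The variable $u=s/Q$ is $\mathrm{Beta}(s,k)$ and is independent of the uniform direction $z/|z|$. Beta integrals give
$$
\mathbb Eu=\frac sa,\quad \operatorname{Var}u=\frac{sk}{a^2(a+1)},\quad
\operatorname{Cov}(u,\log u)=\frac k{a^2},\quad\operatorname{Var}\log u=\psi'(s)-\psi'(a). \tag{8}
$$
Hence $J=\min_\alpha\operatorname{Var}(\log u-\alpha u)>0$, with minimizer $\alpha=(a+1)/s$.

Using $\psi'(y)=y^{-1}+\frac12y^{-2}+\frac16y^{-3}+O(y^{-5})$, we find
$$
\psi'(s)-\psi'(a)=\frac k{s^2}+\frac{k-k^2}{s^3}+\frac{k^3-\frac32k^2+\frac12k}{s^4}+O(s^{-5}),
$$
$$
\frac{k(a+1)}{sa^2}=\frac k{s^2}+\frac{k-k^2}{s^3}+\frac{k^3-2k^2}{s^4}+O(s^{-5}).
$$
This proves the expansion in (1). By continuity and positivity, $cs^{-4}\le J\le Cs^{-4}$ for all $\nu\ge1$.

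Consider a smooth curve of Student densities proportional to $Q_t^{-a_t}$, with $Q_t$ quadratic and $Q_0=Q$. Put $b=\dot a$ and $\delta=\dot Q/Q$. Its score is $b\log u-a\delta$ plus a constant, so
$$
\mathcal I(\dot\xi)=\operatorname{Var}(b\log u-a\delta). \tag{9}
$$
We use two elementary facts.

**(F1)** If $\widetilde Q$ is a polynomial of degree at most two, then $\mathbb E[\widetilde Q/Q\mid u]$ is affine in $u$. Indeed, the spherical average of $\widetilde Q$ is affine in $|z|^2$, while $1/Q=u/s$ and $|z|^2/Q=1-u$. Conditioning on $u$ in (9) therefore gives $\mathcal I(\dot\xi)\ge b^2J$.

**(F2)** For any $b$, we can make $\delta$ affine in $u$ with any prescribed slope, by taking $\dot Q$ to be a multiple of $|z|^2$.

### A.2 Proof of Theorem 1

**Step 1. A test direction.** By (F2), choose $\dot\xi$ with $\delta=\text{const}-u/a$ and $b=-\operatorname{Cov}(u,\log u)/\operatorname{Var}\log u$. Then
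$$
\mathcal I(\dot\xi)=\operatorname{Var}(u+b\log u)=\frac{J\operatorname{Var}u}{\operatorname{Var}\log u}. \tag{10}
$$

**Step 2. The form of the missing information.** Let $v$ be any vector with $D\pi\,v=\dot\xi$. Differentiating along $\lambda+tv$ gives
$$
V_v=\text{const}-\ddot a\log Q-2b\delta-a\frac{\ddot Q}Q+a\delta^2.
$$
A different normalization of $Q_t$ shifts $\delta$ only by a constant. By (F1), the spherical average of $V_v$ is therefore
$$
\overline V(u)=\frac{u^2}a+\ddot a\log u+(\text{an affine function of }u).
$$

**Step 3. Positivity.** By (3), $\overline V\ge0$ on $(0,1)$. Letting $u\to0$ forces $\ddot a\le0$. Hence $\overline V(u)-u^2/a$ is convex, and Jensen's inequality yields
$$
W(v)=\mathbb E\overline V(u)\ge\overline V(\mathbb Eu)+\frac{\operatorname{Var}u}a\ge\frac{\operatorname{Var}u}a.
$$
This holds for every $v$ above $\dot\xi$, so $G(\dot\xi)\ge\mathcal I(\dot\xi)+\operatorname{Var}(u)/a$. Dividing by (10) proves the bound.

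The asymptotic value follows from (1). For $d=2$ we have $a=s+1$, $\operatorname{Var}\log u=s^{-2}$ and $J=(sa)^{-2}$, so the bound equals $1+a=2+\nu/2$. ∎

### A.3 Proof of Proposition 2

In both lifts, the latent variable given $z$ is an $m\times m$ Wishart matrix with $2a$ degrees of freedom. Integrating it out gives
$$
\Phi=\text{const}\cdot\Gamma_m(a)(\det B)^{-a},
$$
where $\Gamma_m$ is the multivariate gamma function, and both $a$ and $B=B(z,\lambda)$ are affine in $\lambda$.

Put $Y=B^{-1/2}\dot BB^{-1/2}$. Completing the square in $Y$ gives
$$
V_v=b^2\sum_{i=0}^{m-1}\psi'(a-\tfrac i2)-2b\operatorname{tr}Y+a\operatorname{tr}Y^2
\ \ge\ b^2\sum_{i=0}^{m-1}\Big(\psi'(a-\tfrac i2)-\frac1a\Big).
$$
Since $\psi'(y)\ge1/y+1/(2y^2)$, the $i$th summand is at least $(i+1)/(2a^2)$. Thus $W(v)\ge b^2m(m+1)/(4a^2)$. By (F2), some direction has $b=1$ and $\mathcal I=J$. This proves the bound on $K_+$.

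For $K_-$, vary only $\mu$. The joint Fisher information is the mean conditional precision, $\frac{\nu+m-1}{\nu}\Sigma^{-1}$. The marginal information is $\frac a{a+1}\Sigma^{-1}$. Their ratio bounds $K_-$ from above. ∎

## B Construction of the masked lift

### B.1 A positive Laplace representation in the shape parameter

Let $\tau_a$ be gamma distributed with shape $a$ and rate $a$. Its density is
$$
aR(a)\,\tau^{-1}e^{-a\iota(\tau)},\qquad
\iota(\tau)=\tau-1-\log\tau\ge0,\qquad R(a)=\frac{a^ae^{-a}}{\Gamma(a+1)}.
$$
The standard integral for the digamma function gives
$$
-\frac{R'(a)}{R(a)}=\psi(a+1)-\log a=\int_0^\infty e^{-ay}\Big(\frac1y-\frac1{e^y-1}\Big)dy.
$$
The integrand is positive. Leibniz's rule and induction then give $(-1)^nR^{(n)}\ge0$ for all $n$. By Bernstein's theorem, there is a nonnegative measure $\rho$ on $[0,\infty)$ with
$$
R(a)=\int e^{-ay}\rho(dy),\qquad a>0. \tag{11}
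$$

**Lemma 6 (Positivity).** *Let $N\ge16r^2$, $\kappa\ge r^2/(N-1)$ and $t>0$. Put $\varphi(\tau)=e^{r\tau}(1-t\tau)_+^N$ and, for $\tau\ne1$,*
$$
\omega(\tau)=\frac1{(\tau-1)^2}\int_1^\tau(\sigma-1)\varphi''(\sigma)\,d\sigma
+2\kappa\frac{\varphi(\tau)}\tau
+9\kappa\frac{\tau-1}\tau\int_1^\tau\frac{\varphi(\sigma)}\sigma\,d\sigma.
$$
*Then $\omega\ge0$, and for every $a>0$,*
$$
\Big(1+\frac{2\kappa}a+\frac{9\kappa}{a^2}\Big)\mathbb E\varphi(\tau_a)
=\varphi(1)+R(a)\int_0^\infty\omega(\tau)e^{-a\iota(\tau)}d\tau. \tag{12}
$$

*Proof.* Write $\omega=\omega_0+2\kappa\omega_1+9\kappa\omega_2$ for the three terms. Both $\omega_1$ and $\omega_2$ are nonnegative. Since $r\ge3/2$, we have $N\ge36$, so $\varphi$ is $C^2$ with bounded support.

**Step 1. The identity.** Let $L[f]=R(a)\int_0^\infty fe^{-a\iota}d\tau$, so that $\mathbb Ef(\tau_a)=aL[f/\tau]$. Integration by parts gives
$$
L[f']=aL\Big[\frac{\tau-1}\tau f\Big] \tag{13}
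$$
for the two functions $f$ used below. They are bounded at infinity and $O(|\log\tau|)$ at zero, so the boundary terms vanish.

For $f=(\varphi(\tau)-\varphi(1))/(\tau-1)$ we have $f'=\omega_0$, and (13) gives $L[\omega_0]=\mathbb E\varphi(\tau_a)-\varphi(1)$. Directly, $L[\omega_1]=\mathbb E\varphi(\tau_a)/a$. For $f=\int_1^\tau\varphi(\sigma)\,d\sigma/\sigma$, (13) gives $L[\omega_2]=L[\omega_1]/a$. Together these prove (12).

**Step 2. Near-convexity.** For $\sigma<1/t$, set $Y(\sigma)=N/(1/t-\sigma)$. Then $(\log\varphi)'=r-Y$ and $(\log\varphi)''=-Y^2/N$. Minimizing over $Y$ gives
$$
\frac{\varphi''}\varphi=(r-Y)^2-\frac{Y^2}N\ge-\frac{r^2}{N-1}. \tag{14}
$$
Thus $\varphi''\ge-\kappa\varphi$ everywhere.

**Step 3. The case $|\tau-1|\ge1/2$.** For $\sigma$ between $1$ and $\tau$, we have $|\sigma-1|\le|\tau-1|$ and $\sigma\le\max(1,\tau)$. Therefore
$$
\omega_0(\tau)\ge-\frac{\kappa\max(1,\tau)}{|\tau-1|}\left|\int_1^\tau\frac{\varphi(\sigma)}\sigma d\sigma\right|
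=-\kappa\,\frac{\tau\max(1,\tau)}{(\tau-1)^2}\,\omega_2(\tau)\ge-9\kappa\,\omega_2(\tau).
$$

**Step 4. The case $|\tau-1|<1/2$.** We claim that $\varphi''(\sigma)\ge-2\kappa\varphi(\tau)$ for every $\sigma$ between $1$ and $\tau$. Only points with $\varphi''(\sigma)<0$ need an argument.

At such a point, (14) gives $|r-Y|<Y/\sqrt N\le Y/2$. Hence $Y(\sigma)<2r$ and
$$
|(\log\varphi)'(\sigma)|<\frac{2r}{\sqrt N}\le\frac12.
$$
For $|\sigma'-\sigma|\le1/2$ we then have $1/t-\sigma'>N/(2r)-1/2\ge N/(4r)$. It follows that $\varphi(\sigma')>0$, $Y(\sigma')<4r$ and $(\log\varphi)''(\sigma')\ge-1$. Taylor's formula yields
$$
\log\varphi(\tau)\ge\log\varphi(\sigma)-\tfrac14-\tfrac18.
$$
So $\varphi(\sigma)\le2\varphi(\tau)$, and Step 2 proves the claim.

Finally, $\omega_0(\tau)$ integrates $\varphi''$ against a nonnegative weight of total mass $1/2$. Thus $\omega_0(\tau)\ge-\kappa\varphi(\tau)\ge-2\kappa\,\omega_1(\tau)$. ∎

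### B.2 Proof of Proposition 4

**Step 1. The joint family.** The latent variable is $(j,S,w)$, with the following ranges and reference measures:

- $j\in\{0,1,\dots\}$, with counting measure;
- $S\succ0$ of size $d+1$, with Lebesgue measure;
- $w$ is either a point $*$ of unit mass, or a pair $(y,\tau)$ with measure $\rho(dy)\,d\tau$.

Put $U(*)=0$ and $U(y,\tau)=y+\iota(\tau)$. Given $(z,j,S)$, take $\varphi$ and $\omega$ from Lemma 6 with
$$
N=16r^2+j,\qquad\kappa=\frac{r^2}{j+1},\qquad t=x^\top S^{-1}x.
$$
Define
$$
h(z,j,S,w)=\frac{(\det S)^N}{j!\,\Gamma_{d+1}(n_0+j)}\times
\begin{cases}\varphi(1),&w=*,\\ \omega(\tau),&w=(y,\tau).\end{cases}
$$
By Lemma 6, $h\ge0$. The lift is
$$
q_\lambda(z,j,S,w)=h\,\exp\big(-\operatorname{tr}(MS)-aU(w)+\eta j-A(\lambda)\big).
$$
All integrands below are nonnegative, so the order of integration is immaterial.

**Step 2. Integrating out $w$.** Let $a>0$. By (11) and (12), integrating the last factor of $h$ against $e^{-aU}$ gives
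$$
\Big(1+\frac{g(a)}{j+1}\Big)\,\mathbb E\big[e^{r\tau_a}(1-\tau_a\,x^\top S^{-1}x)_+^N\big].
$$

**Step 3. Integrating out $S$ and $j$.** The product $(\det S)^N(1-\tau x^\top S^{-1}x)_+^N$ equals $\det(S-\tau xx^\top)^N$ when $S-\tau xx^\top\succ0$, and is zero otherwise. Since $r=(d+2)/2$, the Wishart integral [Muirhead, 1982, Section 2.1] reads
$$
\int_{S\succ0}(\det S)^Ne^{-\operatorname{tr}(MS)}dS=\Gamma_{d+1}(N+r)(\det M)^{-N-r}
$$
for $M\succ0$. It is infinite for all other $M$.

Translate $S$ by $\tau_axx^\top$, and note that $N+r=n_0+j$. The integral over all latent variables becomes
$$
(\det M)^{-n_0}\sum_{j\ge0}\frac{\zeta^j}{j!}\Big(1+\frac{g(a)}{j+1}\Big)\ \mathbb E\,e^{-\tau_a(x^\top Mx-r)}.
$$
The sum equals $\Theta(\zeta,a)$. With $Q=a-r+x^\top Mx$, the expectation equals $(a/Q)^a$ if $Q>0$, and is infinite otherwise. This is (5).

**Step 4. Regularity.** We have $Q=\Delta+(z-\mu)^\top P(z-\mu)$. For $a>0$ and $M\succ0$, the integral over $z$ is finite exactly when $\Delta>0$ and $a>k$. In particular, for $\Delta=0$ it diverges either at $\mu$ or at infinity. Because $U\ge0$, divergence at $a=k$ also implies divergence for all $a\le0$.

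The natural parameter space is therefore the open set $\Lambda$. The Student normalizing constant gives (6) and the stated marginal.

**Step 5. Minimality and the projection.** Suppose that a linear combination of $S$, $U$ and $j$ is almost surely constant. On $\{w=*\}$, the density is positive for every $j$ and every $S$ with $x^\top S^{-1}x<1$. So the coefficients of $S$ and $j$ vanish, as does the constant. Since (5) depends on $a$, the statistic $U$ is not almost surely zero, and its coefficient vanishes too.

Finally, $\lambda\mapsto(\xi,\gamma,\zeta)$ is a diffeomorphism from $\Lambda$ onto
$$
\{\xi\in\Xi,\ \gamma>\max(0,1-s),\ \zeta>0\}.
$$
Hence $\pi$ is a surjective submersion with two-dimensional fibres. The points (7) are those with $\gamma=1$. ∎

## C Proof of Theorem 3

**Step 0. Normalization.** An affine substitution in $z$ acts as $x=Ex'$ for an invertible matrix $E$. Replace $(M,a,\eta)$ by $(E^\top ME,a,\eta+2\log|\det E|)$. This affine map preserves $\gamma$ and $\zeta$, and it changes (5) only by a constant factor. It therefore preserves both metrics.

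We may thus assume $M=\mathrm{Id}$ in (7). Then $Q=s+|z|^2$, as in Appendix A.1.

**Step 1. The two quadratic forms.** Let $v=(H,b,\dot\eta)$, and let $\|H\|$ be the Frobenius norm. Define
$$
X=\frac us-\frac1a,\qquad Z=\log u-\frac as u,\qquad \delta_H=\frac{x^\top Hx}Q.
$$
Then $\delta=\dot Q/Q=bu/s+\delta_H$, and (9) becomes
$$
\mathcal I(D\pi\,v)=\operatorname{Var}(bZ-a\delta_H). \tag{15}
$$

Put $\ell=\log\zeta$ and $\chi(\ell,a)=\log\Theta(e^\ell,a)$. Along $\lambda+tv$ we have $\dot\ell=\dot\eta-\operatorname{tr}H$ and $\ddot\ell=\|H\|^2$. The second derivative of $a\log(a/Q)$ is $a(\delta-b/a)^2$. Differentiating the logarithm of (5) twice and taking expectations gives
$$
W(v)=(n_0+\chi_\ell)\|H\|^2+\nabla^2\chi\big[(\dot\ell,b),(\dot\ell,b)\big]+a\,\mathbb E(bX+\delta_H)^2. \tag{16}
$$

**Step 2. Bounds on $\chi$.** The function $\Theta$ is a nonnegative combination of the log-convex functions $e^{j\ell}a^{-i}$, with $j\ge0$ and $i\in\{0,1,2\}$. So $\chi$ is convex. Moreover,
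$$
\frac\zeta{1+g(a)}\le\chi_\ell\le\zeta,\qquad \chi_{aa}\le\frac{g''(a)}\zeta\le\frac C{\zeta s^3}. \tag{17}
$$
For the lower bound, $\chi_\ell$ is the mean of a Poisson$(\zeta)$ law reweighted by factors between $1$ and $1+g(a)$. For the upper bounds, write
$$
\chi=\zeta+\log\Big(1+g(a)\frac{1-e^{-\zeta}}\zeta\Big),
$$
and note that $(1-e^{-\zeta})/\zeta$ is decreasing and at most $1/\zeta$.

**Step 3. Moment estimates.** By (8), $\mathbb EX=0$. This centring is the reason for the choice $r=k+1$. Also, $Z$ is the sum of the uncorrelated terms $\log u-(a+1)u/s$ and $u/s$. Thus
$$
a\,\mathbb EX^2=\frac k{sa(a+1)},\qquad \operatorname{Var}Z=J+\frac{\operatorname{Var}u}{s^2}\le\frac C{s^4}. \tag{18}
$$
Since $|\delta_H|\le\|H\|(u/s+1-u)$ and $\mathbb E(1-u)^2=k(k+1)/(a(a+1))$,
$$
\mathbb E\delta_H^2\le\frac{C\|H\|^2}{s^2}. \tag{19}
$$

Now suppose that the upper-left entry $H_{00}$ is zero, and write $x^\top Hx=2p^\top z+z^\top Bz$. The odd and even parts of $\delta_H$ are uncorrelated. For a uniform unit vector $\theta$,
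$$
\mathbb E(\theta^\top B\theta)^2=\frac{(\operatorname{tr}B)^2+2\operatorname{tr}B^2}{d(d+2)}.
$$
Combining this with the beta moments and $(\operatorname{tr}B)^2\le2k\operatorname{tr}B^2$ gives
$$
a^2\operatorname{Var}\delta_H=\frac a{a+1}\Big(2|p|^2+\frac{\operatorname{tr}B^2}2-\frac{(\operatorname{tr}B)^2}{4a}\Big)
\ge\frac s{2(a+1)}\|H\|^2\ge c\|H\|^2. \tag{20}
$$

**Step 4. Parts 1 and 2.** Consider the vectors $v$ with $H_{00}=0$ and $\dot\eta=\operatorname{tr}H$. They form a space of dimension $\dim\Xi$. If such a vector has $D\pi\,v=0$, then $b=0$ by (F1), and $H=0$ by (15) and (20). Hence every tangent vector of $\Xi$ is the image of one of them.

Take such a $v$ with $\mathcal I(D\pi\,v)=1$. By (F1), $b^2\le1/J\le Cs^4$. By (15) and (18),
$$
a\sqrt{\operatorname{Var}\delta_H}\le1+|b|\sqrt{\operatorname{Var}Z}\le C,
$$
so (20) gives $\|H\|\le C$.

Since $\dot\ell=0$, (17) bounds the first two terms of (16) by $C\zeta$ and $Cs/\zeta$, respectively. By Minkowski's inequality, (18), (19) and (1), the last term is at most
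$$
\left(\sqrt{\frac k{sa(a+1)J}}+\frac C{\sqrt s}\right)^2=\frac{2s}{k+1}+O(1)=\frac{2\nu}{d+2}+O(1).
$$
As $G(D\pi\,v)\le1+W(v)$, part 1 follows. If $b=0$, the same estimates give $W(v)\le C\zeta$, which proves part 2.

**Step 5. Part 3.** Let $\zeta=\nu$. The upper bound follows from part 1. For the lower bound, let $v$ be arbitrary.

All three terms of (16) are nonnegative, and $g(a)\le11r^2$ because $a\ge1$. The first term and (17) give
$$
\|H\|^2\le\frac{C\,W(v)}s.
$$
The last term and (19) give
$$
b^2a\,\mathbb EX^2\le2W(v)+2a\,\mathbb E\delta_H^2\le C\,W(v),
$$
so $b^2\le Cs^3W(v)$ by (18). Substituting into (15),
$$
\mathcal I(D\pi\,v)\le2b^2\operatorname{Var}Z+2a^2\,\mathbb E\delta_H^2\le\frac{C\,W(v)}s\le\frac{C\,F_\lambda(v)}s.
$$
Minimizing over all $v$ above a given tangent vector yields $G\ge c\nu\,\mathcal I$. ∎
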